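\documentclass[10pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\Dm}{\mathsf{D_m}}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\title{An Exact Criterion and a Sharp Converse for\\ Subadditive Information Measures with Differentiable Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abin, Zinati, Gohari, Yassaee and Mojahedian proved, under non-degeneracy assumptions, that the divergence $G(D_f)$ is subadditive exactly when the associated $(G,f)$-information is. They gave sufficient conditions on $f$ for $G(x)=x$, $\log(1+x)$ and $-\log(1-x)$. We give a necessary and sufficient condition, consisting of one explicit inequality in two real variables. It applies to every convex $f$ that is differentiable at $1$ and every smooth $G$ with $G'>0$ and $1/G'$ convex, including the three transforms above. For $G(x)=x$ we prove a sharp converse to their condition: every subadditive $D_f$ with $f$ differentiable at $1$ satisfies $D_f\le D_h\le 2D_f$ for some $h$ with $x^2h''(x)$ concave, and the factor $2$ is optimal. Without differentiability, the factor $12$ suffices once a multiple of total variation is added to $D_h$. We also extend the equivalence theorem to all $f$ and all left-continuous $G$, and show that subadditivity of capacity is a third equivalent property. As applications, we find the optimal product inequality for the Jensen--Shannon divergence and show that the generalized sphere-packing theorem of Abin et al.\ admits only the classical generators.
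\end{abstract}

\section{Introduction}
Converse arguments in information theory and statistics often bound a divergence between product distributions by a sum of single-letter terms. A natural place to look for divergences that permit this step is the family
\[
D_f(q\|r)=\sum_a r(a)\,f\!\left(\frac{q(a)}{r(a)}\right)
\]
of Ali--Silvey and Csisz\'ar \cite{AS,Cs67}, where $f$ is convex and $f(1)=0$. Abin, Zinati, Gohari, Yassaee and Mojahedian \cite{AZGYM} compose $D_f$ with a non-decreasing function $G$ and, extending \cite{Cs72}, attach to it an information measure $I_{G,f}$. The basic question is to decide for which pairs $(G,f)$ one always has
\begin{equation}\label{eq:sub}
G\bigl(D_f(q_Yq_Z\|r_Yr_Z)\bigr)\le G\bigl(D_f(q_Y\|r_Y)\bigr)+G\bigl(D_f(q_Z\|r_Z)\bigr).
\end{equation}
Sufficient conditions are given in \cite{AZGYM} and in the later work \cite{AG}. Both leave the characterization open, even for $G(x)=x$.

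\subsection*{Equivalent forms of subadditivity}
By \cite[Theorem 1]{AZGYM}, inequality \eqref{eq:sub} is equivalent to subadditivity of $I_{G,f}$, provided that $G$ is continuous and positive away from $0$ and that $f$ is strictly convex at $1$. Theorem~\ref{thm:equiv} needs only left-continuity of $G$. It also derives \eqref{eq:sub} from the formally weaker assumption that the capacity $\sup_{p_X}I_{G,f}(X;Y)$ is subadditive over product channels.

\subsection*{An exact criterion}
Suppose that $f$ is differentiable at $1$. Subtracting a multiple of $x-1$ does not change $D_f$, so we may take $f'(1)=0$. When the derivatives exist, put
\begin{equation}\label{eq:Lambda}
\Lambda_f(x,y)\triangleq f(xy)-f(x)-f(y)-(y-1)xf'(x)-(x-1)yf'(y)+f''(1)(x-1)(y-1).
\end{equation}
Let $G(x)=x-\gamma x^2/2+o(x^2)$ be continuously differentiable, with $G'>0$ and $1/G'$ convex. Our main result (Theorems~\ref{thm:criterion} and~\ref{thm:G}) is that $(G,f)$ is subadditive \emph{if and only if} these derivatives exist and
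\begin{equation}\label{eq:criterion}
\Lambda_f(x,y)\le\gamma f(x)f(y)\qquad\text{for all }x,y>0 .
\end{equation}
The transforms $x$, $\log(1+x)$ and $-\log(1-x)$ correspond to $\gamma=0$, $1$ and $-1$. This settles the three characterization problems of \cite{AZGYM} for all generators that are differentiable at $1$.

\subsection*{A converse to the concavity condition}
For $G(x)=x$, the sufficient condition of \cite[Theorem 2]{AZGYM} is concavity of $x^2f''(x)$. It is not necessary, and Theorem~\ref{thm:two} determines by how much it fails. Every subadditive $D_f$ with $f$ differentiable at $1$ is within a factor $2$ of a divergence that satisfies the condition, and no smaller factor works. A version with total variation added and factor $12$ covers every subadditive $f$-divergence.

We do not obtain an exact criterion when $f$ has a corner at $1$. When $1/G'$ is not convex but $G$ has the expansion above, we show only that \eqref{eq:criterion} is necessary.

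\subsection*{Applications}
We compute the smallest valid $\gamma$ for the Jensen--Shannon divergence. It is negative, whereas the earlier conditions give no negative value for this divergence. We also answer in the negative the question of \cite{AZGYM} whether their sphere-packing theorem admits generators other than $x^s$.

\subsection*{Related work}
The closest work after \cite{AZGYM} is that of Abin and Gohari \cite{AG}. For transforms with $1/G'$ concave, they bound $G^{-1}(G(a)+G(b))$ from below by $a+b+\gamma ab$. They then impose on $g(x)=x^2f''(x)$ the sufficient condition
\begin{equation}\label{eq:T}
x^2g''(x)\le\gamma\,g(\alpha)\,g(x/\alpha)\qquad\text{for all }x,\alpha>0,
\end{equation}
whose cases $\gamma=0,\pm1$ come from \cite{AZGYM}. Criterion \eqref{eq:criterion} is the weakest hypothesis that can replace \eqref{eq:T} in this second step. The paper \cite{AG} also studies a question of Polyanskiy and Wu \cite[Section 7.8]{PW} about $D_f(p_{XY}\|p_Xp_Y)$. That is a different information measure, and we do not treat it.

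Cruz, Calmon and Yu \cite{CCY} classify the $f$-divergences that tensorize with equality. By mixing likelihood ratio distributions they show that the rule must be $a+b+\gamma ab$, and we use such mixtures in Theorem~\ref{thm:G}. Abbe and Boix-Adser\`a \cite[Lemma A.7]{AB} prove subadditivity of $\chi^2$-information for a uniform bit, which amounts to subadditivity of triangular discrimination.

Three classical ideas enter the proofs. Lemma~\ref{lem:line} is a standard separation argument. In the economics of risk it is known as the diffidence theorem of Gollier and Kimball (see \cite{Gollier}), and in that literature it has also been iterated to handle two independent risks. Theorem~\ref{thm:two} is modelled on Stechkin's lemma, by which a modulus of continuity is within a factor $2$ of a concave function (see \cite{Medvedev}). The pulse-position construction behind Theorem~\ref{thm:equiv} is familiar from capacity per unit cost \cite{Verdu}.

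\subsection*{Organization}
Section~\ref{sec:def} contains the definitions. Section~\ref{sec:sub} presents the equivalence theorem, the exact criterion and the converse, and Section~\ref{sec:app} gives the applications. The longer proofs are in the appendices.

\subsection*{Notation}
Alphabets are finite and logarithms are natural. We write $f'_-$ and $f'_+$ for one-sided derivatives, $x_+=\max\{x,0\}$, and $\TV(q,r)=\sum_a(q(a)-r(a))_+$. The function $f^*(x)=xf(1/x)$ satisfies $D_{f^*}(q\|r)=D_f(r\|q)$. A Markov chain is written $Y\to X\to Z$.

\section{$(G,f)$-divergence, information and capacity}\label{sec:def}
Throughout, $f:(0,\infty)\to\mathbb{R}$ is convex with $f(1)=0$. We exclude affine $f$, for which $D_f\equiv0$. Zero probabilities are handled by the usual conventions: $f(0)=f(0+)$, $0f(0/0)=0$, and $0f(a/0)=af'(\infty)$, where $f'(\infty)=\lim_{x\to\infty}f(x)/x$. Then $D_f$ is lower semicontinuous, satisfies data processing, and is at most $\Dm(f)\triangleq f(0)+f'(\infty)$. Call $(q,r)$ \emph{positive} if both distributions have full support. For such pairs, $D_f(q\|r)<\Dm(f)$.

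\begin{definition}[following \cite{AZGYM}]
The pair $(G,f)$ is \emph{admissible} if $G:[0,\Dm(f))\to[0,\infty)$ is non-decreasing and $G(0)=0$. We define $G(\Dm(f))$ as the left limit, and set
\[
\mD_{G,f}=G\circ D_f,\qquad
I_{G,f}(X;Y)=\inf_{\nu}\sum_xp_X(x)\,\mD_{G,f}(p_{Y|X=x}\|\nu),\qquad
C_{G,f}(p_{Y|X})=\sup_{p_X}I_{G,f}(X;Y).
\]
\end{definition}

\begin{remark}\label{rem:positive}
If $G$ is left-continuous and \eqref{eq:sub} holds for positive pairs, then it holds for all pairs. To see this, mix each distribution with the uniform one, with weight $\epsilon\to0$. By data processing and lower semicontinuity, the three $f$-divergences converge to their original values from below.
\end{remark}

A \emph{likelihood ratio} is a positive random variable $U$ with finitely many values and $\E U=1$. We write $d(U)=\E f(U)$. A positive pair gives the likelihood ratio $U=q/r$ under $r$, with $d(U)=D_f(q\|r)$, and every likelihood ratio arises in this way. A product of two pairs corresponds to the product $UV$ of independent likelihood ratios.

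\begin{lemma}\label{lem:line}
Let $A:(0,\infty)\to\mathbb{R}$ satisfy $\E A(U)\le0$ for every likelihood ratio $U$. Then there is a constant $c$ with $A(x)\le c(x-1)$ for all $x>0$. If $A(1)=0$ and the one-sided derivatives at $1$ exist, then $A'_+(1)\le c\le A'_-(1)$.
\end{lemma}
\begin{proof}
The constant $U=1$ gives $A(1)\le0$. The likelihood ratio with values $x<1<y$ gives $A(y)/(y-1)\le A(x)/(x-1)$. Choose $c$ between the supremum of the left side and the infimum of the right side.
\end{proof}

\section{Subadditivity of $\mD_{G,f}$, $I_{G,f}$ and $C_{G,f}$}\label{sec:sub}
We first show that a divergence can be recovered from capacities. For a positive pair $(q,r)$ on $\mathcal A$, the \emph{pulse-position channel} of length $N$ maps an input $i\in\{1,\dots,N\}$ to the distribution
\[
P_i=r^{\otimes(i-1)}\otimes q\otimes r^{\otimes(N-i)}\quad\text{on }\mathcal A^N .
\]

\begin{lemma}\label{lem:ppm}
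For every positive pair $(q,r)$ and every $\eta>0$ there is $K<\infty$ with the following property. For all $N$ and all distributions $\nu$ on $\mathcal A^N$, at most $K$ inputs $i$ satisfy $D_f(P_i\|\nu)<D_f(q\|r)-\eta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ppm}.
\end{proof}

\begin{theorem}\label{thm:equiv}
Let $(G,f)$ be admissible, with $G$ left-continuous. The following are equivalent.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:sub} holds for all $q_Y,r_Y,q_Z,r_Z$.
\item[(b)] $I_{G,f}(X;YZ)\le I_{G,f}(X;Y)+I_{G,f}(X;Z)$ whenever $Y\to X\to Z$.
\item[(c)] $C_{G,f}(W_1\otimes W_2)\le C_{G,f}(W_1)+C_{G,f}(W_2)$ for all channels $W_1,W_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first two implications are as in \cite{AZGYM}. For (a)$\Rightarrow$(b), restrict the infimum defining $I_{G,f}(X;YZ)$ to product distributions. For (b)$\Rightarrow$(c), take $X=(X_1,X_2)$ and note that $I_{G,f}(X_1X_2;Y_j)=I_{G,f}(X_j;Y_j)$ for a product channel.

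Assume (c). By Remark~\ref{rem:positive} we may take both pairs in \eqref{eq:sub} positive. Let $D=D_f(q_Yq_Z\|r_Yr_Z)$. There is nothing to prove if $D=0$, so fix $0<\eta<D$. Let $W_1$ and $W_2$ be the pulse-position channels of length $N$ for $(q_Y,r_Y)$ and $(q_Z,r_Z)$. The choices $\nu=r_Y^{\otimes N}$ and $\nu=r_Z^{\otimes N}$ give
\[
C_{G,f}(W_1)\le\mD_{G,f}(q_Y\|r_Y),\qquad C_{G,f}(W_2)\le\mD_{G,f}(q_Z\|r_Z).
\]
Partition the inputs of $W_1\otimes W_2$ into the $N$ diagonals $\{(i,i+k):1\le i\le N\}$, with addition modulo $N$. For the $k$th diagonal, group coordinate $j$ of the first output with coordinate $j+k$ of the second. The channel restricted to that diagonal is then the pulse-position channel of $(q_Yq_Z,r_Yr_Z)$. Applying Lemma~\ref{lem:ppm} to each diagonal and using the uniform input, we get
\[
C_{G,f}(W_1\otimes W_2)\ge(1-K/N)\,G(D-\eta).
\]
Use (c), let $N\to\infty$, and then let $\eta\to0$.
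\end{proof}

From now on, \emph{subadditive} refers to property (a), and hence to all three properties when $G$ is left-continuous.

\subsection{Characterization of subadditive functions}
For $\gamma\in\mathbb{R}$, let $\mathcal S_\gamma$ be the set of $f$ such that
\begin{equation}\label{eq:S}
d(UV)\le d(U)+d(V)+\gamma\,d(U)\,d(V)
\end{equation}
for all independent likelihood ratios $U$ and $V$.

\begin{theorem}\label{thm:criterion}
Let $f$ be differentiable at $1$ with $f'(1)=0$, and let $\gamma\in\mathbb{R}$. Then $f\in\mathcal S_\gamma$ if and only if $f$ is differentiable on $(0,\infty)$, $f''(1)$ exists, and $\Lambda_f(x,y)\le\gamma f(x)f(y)$ for all $x,y>0$.
\end{theorem}
\begin{proof}
At $(x,y)=(U,V)$, the last three terms of \eqref{eq:Lambda} have mean zero. Thus $\E\Lambda_f(U,V)=d(UV)-d(U)-d(V)$, which proves sufficiency.

For necessity, put $F(x,y)=f(xy)-f(x)-f(y)-\gamma f(x)f(y)$. Then $\E F(U,V)\le0$ and $F(x,1)=F(1,y)=0$. Fix $U$ and apply Lemma~\ref{lem:line} to $y\mapsto\E F(U,y)$. We obtain $c$ such that
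\[
\E F(U,y)\le c(y-1)\quad\text{for all }y>0,\qquad \E[Uf'_+(U)]\le c\le\E[Uf'_-(U)].
\]
Since $f'_-\le f'_+$, the function $f$ is differentiable at each value of $U$, and $c=\E[Uf'(U)]$. Every $x>0$ is a value of some likelihood ratio, so $f$ is differentiable everywhere.

Now fix $y$ and put $A_y(x)=F(x,y)-(y-1)xf'(x)$. We have just shown that $\E A_y(U)\le0$ for all $U$. By Lemma~\ref{lem:line}, there is $c_y$ with
\begin{equation}\label{eq:second}
F(x,y)-(y-1)xf'(x)\le c_y(x-1)\qquad\text{for all }x>0 .
\end{equation}
The cases $y=2$ and $y=1/2$ give
\[
F(x,2)-c_2(x-1)\le xf'(x)\le 2c_{1/2}(x-1)-2F(x,\tfrac12).
\]
The two outer functions are differentiable, ordered, and equal to zero at $x=1$. They therefore have the same derivative there, and it follows that $f''(1)$ exists. Hence each $A_y$ is differentiable at $1$, and
\[
c_y=A_y'(1)=yf'(y)-(y-1)f''(1).
\]
With this value, \eqref{eq:second} is exactly \eqref{eq:criterion}.
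\end{proof}

The next theorem passes from $\mathcal S_\gamma$ to general transforms. It needs no regularity of $f$.

\begin{theorem}\label{thm:G}
Let $(G,f)$ be admissible, and suppose that $G(x)=x-\gamma x^2/2+o(x^2)$ as $x\to0$.
\begin{enumerate}
\item[(i)] If $(G,f)$ is subadditive, then $f\in\mathcal S_\gamma$.
\item[(ii)] If $G$ is continuously differentiable, $G'>0$ and $1/G'$ is convex, then the converse holds too.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:G}.
\end{proof}

Multiplying $G$ by a positive constant does not affect subadditivity, so $G'(0)=1$ is only a normalization.

\begin{corollary}\label{cor:main}
Let $(G,f)$ be admissible, with $G$ as in Theorem~\ref{thm:G}(ii), and suppose that $f'(1)$ exists and equals $0$. Each of the properties (a), (b), (c) of Theorem~\ref{thm:equiv} holds if and only if $f$ is differentiable, $f''(1)$ exists, and \eqref{eq:criterion} holds.
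\end{corollary}

\begin{example}
Corollary~\ref{cor:main} applies to the following transforms.
\begin{itemize}
\item $G(x)=x$, $\tanh x$ and $\arctan x$, with $\gamma=0$.
\item $G(x)=\log(1+x)$ and $1-e^{-x}$, with $\gamma=1$.
\item $G(x)=-\log(1-x)$ and $e^x-1$, with $\gamma=-1$.
\end{itemize}
\end{example}

\begin{remark}\label{rem:taylor}
Let $f$ be four times differentiable with $f'(1)=0$, and let $g(x)=x^2f''(x)$. The function $\Lambda_f(x,y)-\gamma f(x)f(y)$ vanishes, together with its first derivatives, on the lines $x=1$ and $y=1$. Taylor's theorem in each variable gives
\[
\Lambda_f(x,y)-\gamma f(x)f(y)=\frac{(x-1)^2(y-1)^2}{4}\Bigl[g''(\xi\zeta)-\gamma f''(\xi)f''(\zeta)\Bigr]
\]
for some intermediate points $\xi,\zeta$. Condition \eqref{eq:T} says that the bracket is non-positive at \emph{every} point, and so it implies \eqref{eq:criterion}.
\end{remark}

For a smooth, strictly convex $f$ with $f'(1)=0$, Theorem~\ref{thm:criterion} shows that the best constant in \eqref{eq:S} is
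\[
\gamma^*(f)\triangleq\sup_{x,y\ne1}\frac{\Lambda_f(x,y)}{f(x)f(y)} .
\]
Table~\ref{tab} lists some values, obtained by substitution in \eqref{eq:Lambda}. The first four rows are the familiar tensorization identities. The fifth recovers the result of \cite{AB}, which the concavity condition does not cover.

\begin{table}[h!]
\centering
\caption{The best constant in \eqref{eq:S} for some standard divergences.}\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Divergence} & $f(x)$ & $\Lambda_f(x,y)/(f(x)f(y))$ & $\gamma^*(f)$\\ \hline
KL & $x\log x-x+1$ & $0$ & $0$\\ \hline
Reverse KL & $x-1-\log x$ & $0$ & $0$\\ \hline
Pearson & $(x-1)^2$ & $1$ & $1$\\ \hline
Squared Hellinger & $(\sqrt x-1)^2$ & $-1/2$ & $-1/2$\\ \hline
Triangular discrimination & $\frac{(x-1)^2}{x+1}$ & $-\frac{x+y+4xy/(1+xy)}{(1+x)(1+y)}$ & $0$\\ \hline
Jensen--Shannon & $x\log x-(1+x)\log\frac{1+x}{2}$ & see \eqref{eq:JSratio} & $-\frac{2\log2-1}{2\log^22}$\\ \hline
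\end{tabular}
\end{table}

\subsection{A sharp converse for $G(x)=x$}
Let $\mathcal C$ be the set of twice continuously differentiable convex functions $h$ on $(0,\infty)$ such that $h(1)=h'(1)=0$ and $x^2h''(x)$ is concave. We allow $h=0$. By \cite[Theorem 2]{AZGYM}, $D_h$ is subadditive for each $h\in\mathcal C$. Total variation is subadditive as well. Up to absolute constants, these account for all subadditive $f$-divergences.

\begin{theorem}\label{thm:two}\leavevmode
\begin{enumerate}
\item[(i)] If $f\in\mathcal S_0$ is differentiable at $1$, then there is $h\in\mathcal C$ such that
\[
D_f(q\|r)\le D_h(q\|r)\le2D_f(q\|r)\qquad\text{for all }q,r .
\]
\item[(ii)] Statement (i) is false if $2$ is replaced by any smaller constant.
\item[(iii)] If $f\in\mathcal S_0$ is arbitrary and $J=f'_+(1)-f'_-(1)$, then there is $h\in\mathcal C$ such that
\[
D_f(q\|r)\le J\,\TV(q,r)+D_h(q\|r)\le12D_f(q\|r)\qquad\text{for all }q,r .
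\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

The idea is to read \eqref{eq:criterion} as a bound on the growth of $t\mapsto f'(e^t)$ over a window of length $s$. Covering an interval by such windows gives one affine majorant for each $s$. The lower envelope of suitable majorants is concave, and it determines $h$.

\section{Applications}\label{sec:app}
\subsection{Finite-blocklength converses}
For $G(x)=x$, a message set of size $m$ and error probability $\epsilon$, the bound of \cite[Theorem 5]{AZGYM} on the blocklength over a channel $W$ reads
\[
n\ge\frac{D_f\bigl(\mathrm{Bern}(1-\epsilon)\,\|\,\mathrm{Bern}(1/m)\bigr)}{C_{G,f}(W)} .
\]
Let $f\in\mathcal S_0$ be differentiable at $1$, and replace it by the function $h$ of Theorem~\ref{thm:two}(i). The numerator does not decrease and the denominator at most doubles. So such an $f$ can improve on the class $\mathcal C$ by a factor of at most $2$, for every channel, message size and error probability.

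\subsection{The Jensen--Shannon divergence}
\begin{theorem}\label{thm:JS}
For $f(x)=x\log x-(1+x)\log\frac{1+x}2$ we have $\gamma^*(f)=-\frac{2\log2-1}{2\log^22}\approx-0.402$. Equivalently, if $X$ is a uniform bit and $Y\to X\to Z$, then Shannon information satisfies
\[
I(Y;Z)\ge\frac{2\log2-1}{\log^22}\;I(X;Y)\,I(X;Z),
\]
and the constant is optimal.
\end{theorem}
\begin{proof}
Put $a=\frac{x-1}{x+1}$, $b=\frac{y-1}{y+1}$ and $k(t)=(1+t)\log(1+t)-t$. Then $f(x)=\frac{1+x}2(k(a)+k(-a))$, $f'(1)=0$ and $f''(1)=\frac12$. Also
\[
f(x)+(y-1)xf'(x)=xy\log x-(1+xy)\log\tfrac{1+x}2,\qquad 1+ab=\frac{2(1+xy)}{(1+x)(1+y)} .
\]
Substituting in \eqref{eq:Lambda} gives $\Lambda_f(x,y)=-\frac12(1+x)(1+y)k(ab)$, so
\begin{equation}\label{eq:JSratio}
\frac{\Lambda_f(x,y)}{f(x)f(y)}=-\frac{2k(ab)}{(k(a)+k(-a))(k(b)+k(-b))} .
\end{equation}
From $k(t)=t^2\int_0^1\frac{1-v}{1+vt}\,dv$ we get, for $|t|<1$,
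\[
k(t)\ge(2\log2-1)t^2,\qquad k(t)+k(-t)=t^2\int_0^1\frac{2(1-v)}{1-v^2t^2}\,dv\le(2\log2)\,t^2 .
\]
Both bounds become tight as $t\to1$, which gives $\gamma^*(f)$. For the second form, note that $D_f(p_{Y|X=0}\|p_{Y|X=1})=2I(X;Y)$ and $I(Y;Z)=I(X;Y)+I(X;Z)-I(X;YZ)$. Channels with zero entries are covered by continuity.
\end{proof}

Here $g(x)=x/(1+x)$, and \eqref{eq:T} fails for every $\gamma<0$: take $\alpha=\sqrt x$ and let $x\to\infty$. For symmetric channels, information combining bounds give the larger constant $1/\log2$ \cite{LHHH,SSZ}. Theorem~\ref{thm:JS} assumes no symmetry.

\subsection{Generators for the sphere-packing exponent}
The sphere-packing bound of \cite[Theorem 9]{AZGYM} is stated for concave functions $f_s(x)=x^s\psi_s(\log x)$ with $0<s<1$. Here $\psi_s(0)=1$, the function $\psi_s$ lies between two positive constants, and $1-f_s$ satisfies \eqref{eq:T} with $\gamma=-1$. Finding an example other than $x^s$ is posed there as an open problem.

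\begin{theorem}\label{thm:rigid}
Let $f$ be differentiable at $1$ with $\Dm(f)=1$. If $(-\log(1-x),f)$ is subadditive, then $f(x)=1-x^\beta+c(x-1)$ for some $\beta\in(0,1)$ and $c\in\mathbb{R}$. In particular, $f_s(x)=x^s$ is the only function satisfying the hypotheses above.
\end{theorem}
\begin{proof}
Add a multiple of $x-1$ so that $f'(\infty)=0$ and $f(0)=1$. The concave function $F=1-f$ has $F(0)=0$, $F(1)=1$ and $F'(\infty)=0$, so it is positive on $(0,\infty)$. For small $\theta>0$, the pair
\[
q=(\theta x,\,1-\theta x,\,0),\qquad r=(\theta,\,0,\,1-\theta)
\]
has $1-D_f(q\|r)=\theta F(x)$. For the product of the pairs belonging to $x$ and $y$, the same quantity is $\theta^2F(xy)$. Thus \eqref{eq:sub}, which covers these pairs by Remark~\ref{rem:positive}, gives $F(xy)\ge F(x)F(y)$.

So $\omega(t)=\log F(e^t)$ is superadditive, with $\omega(0)=0$. Let $\beta=\omega'(0)$. Then $\omega(t)\ge n\omega(t/n)\to\beta t$ for every real $t$. Since $\omega(t)+\omega(-t)\le0$, we conclude that $F(x)=x^\beta$. The values of $F(0)$ and $F'(\infty)$ force $0<\beta<1$.

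For the last claim, $f=1-f_s$ has $f(0)=1$ and $f'(\infty)=0$. The pair is subadditive by Remark~\ref{rem:taylor} and Corollary~\ref{cor:main}, applied after normalizing $f'(1)$. Hence $f_s(x)=x^\beta$, and boundedness of $\psi_s$ gives $\beta=s$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AZGYM} H. Abin, M. Zinati, A. Gohari, M. H. Yassaee, and M. M. Mojahedian, ``A class of subadditive information measures and their applications,'' arXiv:2601.15639, 2026.
\bibitem{AG} H. Abin and A. Gohari, ``On the subadditivity of mutual $f$-information,'' arXiv:2610.21231, 2026.
\bibitem{AS} S. M. Ali and S. D. Silvey, ``A general class of coefficients of divergence of one distribution from another,'' \emph{J. Roy. Statist. Soc. B}, vol.~28, pp.~131--142, 1966.
\bibitem{Cs67} I. Csisz\'ar, ``Information-type measures of difference of probability distributions and indirect observations,'' \emph{Studia Sci. Math. Hungar.}, vol.~2, 1967.
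\bibitem{Cs72} I. Csisz\'ar, ``A class of measures of informativity of observation channels,'' \emph{Period. Math. Hungar.}, vol.~2, pp.~191--213, 1972.
\bibitem{PW} Y. Polyanskiy and Y. Wu, \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem{CCY} R. Cruz, F. P. Calmon, and Q. Yu, ``A complete characterization of tensorizable $f$-divergences,'' arXiv:2608.28556, 2026.
\bibitem{AB} E. Abbe and E. Boix-Adser\`a, ``Subadditivity beyond trees and the chi-squared mutual information,'' arXiv:1902.02431, 2019.
\bibitem{Gollier} C. Gollier, \emph{The Economics of Risk and Time}. MIT Press, 2001.
\bibitem{Medvedev} A. V. Medvedev, ``On a concave differentiable majorant of a modulus of continuity,'' \emph{Real Anal. Exchange}, vol.~27, no.~1, pp.~123--130, 2001/2002.
\bibitem{Verdu} S. Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~5, 1990.
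\bibitem{LHHH} I. Land, S. Huettinger, P. A. Hoeher, and J. B. Huber, ``Bounds on information combining,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~2, 2005.
\bibitem{SSZ} I. Sutskover, S. Shamai, and J. Ziv, ``Extremes of information combining,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:ppm}}\label{app:ppm}
Let $\lambda=q/r$. For each $a\in\mathcal A$, choose a supporting line $t\mapsto\alpha(a)t+\beta(a)$ of $f$ at $\lambda(a)$. Let $\bar\alpha$ and $\bar\beta$ be the means of $\alpha$ and $\beta$ under $r$. Then $\E_r[\alpha\lambda]+\bar\beta=D_f(q\|r)$, and the line $\bar\alpha t+\bar\beta$ also lies below $f$. Any line $\alpha t+\beta$ below $f$ gives $vf(u/v)\ge\alpha u+\beta v$ for all $u,v\ge0$.

Let $(A_1,\dots,A_N)\sim r^{\otimes N}$, and let $S$ be the density of $\nu$ with respect to $r^{\otimes N}$. For $L>0$ put $\mathcal E=\{S\le L\}$. Since $\E S=1$, we have $\Pr(\mathcal E^c)\le1/L$. Use the line belonging to $A_i$ on $\mathcal E$ and the averaged line on $\mathcal E^c$:
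\begin{align*}
D_f(P_i\|\nu)&\ge\E\bigl[\mathbf 1_{\mathcal E}\bigl(\alpha(A_i)\lambda(A_i)+\beta(A_i)S\bigr)\bigr]+\E\bigl[\mathbf 1_{\mathcal E^c}\bigl(\bar\alpha\lambda(A_i)+\bar\beta S\bigr)\bigr]\\
&=D_f(q\|r)+\E\bigl[\mathbf 1_{\mathcal E^c}(\bar\alpha-\alpha(A_i))\lambda(A_i)\bigr]+e_i,
\end{align*}
where $e_i=\E[(\beta(A_i)-\bar\beta)S\mathbf 1_{\mathcal E}]$. Choose $L$ so that $\max_a|\bar\alpha-\alpha(a)|\lambda(a)\le L\eta/2$. The middle term is then at least $-\eta/2$.

The variables $\beta(A_i)-\bar\beta$ are orthogonal, so Bessel's inequality gives
\[
\sum_ie_i^2\le\mathrm{Var}_r(\beta)\,\E[S^2\mathbf 1_{\mathcal E}]\le L\,\mathrm{Var}_r(\beta).
\]
Hence at most $K=4L\,\mathrm{Var}_r(\beta)/\eta^2$ indices have $e_i<-\eta/2$. This number depends on neither $N$ nor $\nu$.\qed

\section{Proof of Theorem~\ref{thm:G}}\label{app:G}
Let $U,V$ be independent likelihood ratios, and put $a=d(U)$, $b=d(V)$ and $c=d(UV)$.

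(i) Let $U_\epsilon$ equal $U$ with probability $\epsilon$ and $1$ otherwise, and define $V_\epsilon$ independently in the same way. Then
\[
d(U_\epsilon)=\epsilon a,\qquad d(V_\epsilon)=\epsilon b,\qquad d(U_\epsilon V_\epsilon)=\epsilon(a+b)+\epsilon^2(c-a-b).
\]
By subadditivity and the expansion of $G$,
\[
0\ge G\bigl(d(U_\epsilon V_\epsilon)\bigr)-G(\epsilon a)-G(\epsilon b)=\epsilon^2(c-a-b-\gamma ab)+o(\epsilon^2).
\]
This proves \eqref{eq:S}.

(ii) Let $u=1/G'$. Then $u(0)=1$, and l'H\^opital's rule applied to $(G(x)-x)/x^2$ shows that $u'_+(0)=\gamma$. On the interval where $1+\gamma x>0$, the function $w(x)=(1+\gamma x)G'(x)$ is non-increasing. Indeed,
\[
\frac1{w(x)}=1+\frac{u(x)-1-\gamma x}{x}\cdot\frac{x}{1+\gamma x},
\]
and both factors are non-negative and non-decreasing, the first by convexity of $u$.

Assume \eqref{eq:S}. By Remark~\ref{rem:positive} it suffices to prove $G(c)\le G(a)+G(b)$. This is clear if $c\le\max\{a,b\}$. Otherwise $0<c-a\le b(1+\gamma a)$ and $0<c-b\le a(1+\gamma b)$, so $1+\gamma a$ and $1+\gamma b$ are positive. Put $z(t)=a+t(1+\gamma a)$ and choose $b'\in(0,b]$ with $z(b')=c$. For $0\le t\le b'$ we have $1+\gamma z(t)=(1+\gamma a)(1+\gamma t)>0$ and $z(t)-t=a(1+\gamma t)\ge0$. Therefore
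\[
G(c)-G(a)=\int_0^{b'}\frac{w(z(t))}{1+\gamma t}\,dt\le\int_0^{b'}\frac{w(t)}{1+\gamma t}\,dt=G(b')\le G(b),
\]
as required.\qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
\subsection{Two lemmas}
We work in the variable $t=\log x$. Define
\[
\sigma(t)=1-e^{-t},\qquad\tau(t)=\int_0^t\sigma(v)\,dv=t-\sigma(t),\qquad(\mathsf RM)(t)=\int_0^te^{-u}M(t-u)\,du .
\]
For $t\ge0$ the operator $\mathsf R$ preserves order, and it maps $a+bt$ to $a\sigma(t)+b\tau(t)$. For convex $f$, put
\[
B(x,y)=f(xy)-f(x)-(y-1)xf'_-(x)\ge0,\qquad w_s(t)=e^{-t-s}B(e^t,e^s).
\]

\begin{lemma}[Covering]\label{lem:cover}
For convex $f$, $s>0$ and $t_0\le T$,
\[
f'_+(e^T)-f'_-(e^{t_0})\le\frac{w_s(t_0)}{\sigma(s)}+\frac1{\tau(s)}\int_{t_0}^Tw_s(t)\,dt .
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the Stieltjes measure of $v\mapsto f'_+(e^v)$. The left side is $\mu([t_0,T])$, and Taylor's formula gives
\[
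w_s(t)=\int_{[t,t+s]}\sigma(t+s-v)\,\mu(dv).
\]
By Tonelli's theorem, the right side of the claim is the $\mu$-integral of a non-negative function. At $v\in[t_0,T]$, with $z=(t_0+s-v)_+\in[0,s]$, this function equals
\[
\frac{\sigma(z)}{\sigma(s)}+\frac{\tau(s)-\tau(z)}{\tau(s)} .
\]
Since $\sigma$ is concave and $\tau$ is convex, $\sigma(z)/\sigma(s)\ge z/s\ge\tau(z)/\tau(s)$. So the function is at least $1$ on $[t_0,T]$.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
For $j=1,2$, let $M_j$ be concave, non-decreasing and $L_j$-Lipschitz on $[0,\infty)$, with $M_j(0)=L_1+L_2$. Then there is $h\in\mathcal C$ with $h'(e^t)=(\mathsf RM_1)(t)$ and $(h^*)'(e^t)=(\mathsf RM_2)(t)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Define $h_j$ on $[1,\infty)$ by $h_j(1)=0$ and $xh_j'(x)=\int_1^xM_j(\log z)\,dz$. Then $h_j'(e^t)=(\mathsf RM_j)(t)$. The function
\[
g_j(x)=x^2h_j''(x)=xM_j(\log x)-\int_1^xM_j(\log z)\,dz
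\]
is locally Lipschitz, with $g_j(1)=L_1+L_2$ and $g_j'(x)=M_j'(\log x)$ almost everywhere. So $g_j$ is non-negative and concave, with slopes in $[0,L_j]$.

Set $h=h_1$ on $[1,\infty)$ and $h(x)=xh_2(1/x)$ on $(0,1]$. On $(0,1]$ we have $x^2h''(x)=xg_2(1/x)$, which is non-negative and concave. At $x=1$ it has value $L_1+L_2$ and left derivative $g_2(1)-(g_2)'_+(1)\ge L_1\ge(g_1)'_+(1)$. The two pieces of $x^2h''(x)$ therefore join to form a continuous concave function, and $h\in\mathcal C$.
\end{proof}

\subsection{Proof of part (i)}
Normalize $f'(1)=0$, so that $f\ge0$. By Theorem~\ref{thm:criterion}, $f$ is differentiable, $\kappa=f''(1)$ exists, and
\begin{equation}\label{eq:affine}
0\le B(x,y)\le f(y)+(x-1)\bigl(yf'(y)-\kappa(y-1)\bigr).
\end{equation}
The right side is affine in $x$ and non-negative on $(0,\infty)$. Its slope and its value at $x=0$ are therefore non-negative. If $\kappa=0$, this says that $f$ is non-decreasing and $f(y)/y$ is non-increasing, which forces the excluded case $f=0$. So we may rescale to $\kappa=1$.

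For $s\ge0$ put
\[
\varphi(s)=e^{-s}f(e^s),\qquad\psi(s)=f'(e^s)=\varphi(s)+\varphi'(s),\qquad\chi=\psi-\sigma,\qquad\delta=\varphi-\chi=\sigma-\varphi'.
\]
At $y=e^s$, the right side of \eqref{eq:affine} is $y(\delta(s)+x\chi(s))$. Hence
\begin{equation}\label{eq:window}
\chi\ge0,\qquad\delta\ge0,\qquad w_s(t)\le\chi(s)+e^{-t}\delta(s).
\end{equation}
From $\varphi'\le\sigma$ we obtain $\chi+\delta=\varphi\le\tau$ and $\psi(s)\le\tau(s)+\sigma(s)=s$.

\emph{Construction.} For $s>0$ let $b_s=\chi(s)/\tau(s)\in[0,1]$, and let $b_0=1$. For $T\ge0$ define
\[
\ell_0(T)=2+T,\qquad\ell_s(T)=2+\frac{\chi(s)}{\sigma(s)}+b_sT\quad(s>0),\qquad M=\inf_{s\ge0}\ell_s .
\]
Then $M$ is concave, non-decreasing and $1$-Lipschitz, with $M(0)=2$. We shall prove that
\begin{equation}\label{eq:goal}
\psi\le\mathsf RM\le2\psi\qquad\text{on }[0,\infty).
\end{equation}

\emph{Upper bound.} For $s>0$ we have $(\mathsf RM)(s)\le(\mathsf R\ell_s)(s)=2\sigma(s)+2\chi(s)=2\psi(s)$.

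\emph{Lower bound.} We first show that
\begin{equation}\label{eq:lines}
\ell_s(T)\ge\psi(T)+\tfrac12+\tfrac32b_s\qquad\text{for all }s\ge0,\ T\ge1 .
\end{equation}
For $s=0$ this is $\psi(T)\le T$. For $s>T$, monotonicity of $\psi$ gives
\[
\ell_s(T)=1+\psi(s)/\sigma(s)+b_sT\ge\psi(T)+1+b_s,
\]
which suffices because $b_s\le1$. Now let $0<s\le T$, and drop the argument $s$ from $\sigma,\tau,\chi,\delta$ and $b$. Apply Lemma~\ref{lem:cover} with $t_0=s$ and use \eqref{eq:window}. Since $\psi(s)-bs=(1-b)\sigma$ and $\delta\le(1-b)\tau$, we get
\begin{align*}
\psi(T)&\le\psi(s)+\frac{\chi+e^{-s}\delta}{\sigma}+b(T-s)+\frac{e^{-s}\delta}{\tau}\\
&\le\frac\chi\sigma+bT+(1-b)\Bigl(\sigma+e^{-s}+\frac{e^{-s}\tau}{\sigma}\Bigr)
\le\ell_s(T)-2+\tfrac32(1-b).
\end{align*}
The last step uses $\sigma+e^{-s}=1$ and $e^{-s}\tau/\sigma\le se^{-s}<\frac12$. This proves \eqref{eq:lines}.

The slope of $\ell_s$ is $b_s\in[0,1]$. Hence \eqref{eq:lines} implies, for $T\ge1$,
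\[
M(T-u)\ge\psi(T)+\tfrac12-(u-\tfrac32)_+\qquad(0\le u\le T).
\]
For $T\ge\frac32$, integrate this against $e^{-u}$. Using $\psi(T)\le T$ and $e^{-3/2}<\frac14$, we find
\[
(\mathsf RM)(T)\ge\psi(T)+\tfrac12-e^{-3/2}-e^{-T}\bigl(\psi(T)-T+1\bigr)\ge\psi(T)+\tfrac12-2e^{-3/2}>\psi(T).
\]
For $T\le\frac32$ we use $M\ge2$, which gives $(\mathsf RM)(T)\ge2\sigma(T)\ge T\ge\psi(T)$. The middle inequality holds because $\sigma$ is concave and $2\sigma(\frac32)>\frac32$. This proves \eqref{eq:goal}.

\emph{Conclusion.} The function $f^*$ also lies in $\mathcal S_0$, with $(f^*)'(1)=0$ and $(f^*)''(1)=1$. Apply Lemma~\ref{lem:glue}, with $L_1=L_2=1$, to the functions $M$ built from $f$ and from $f^*$. Integrating \eqref{eq:goal} gives $f\le h\le2f$ and $f^*\le h^*\le2f^*$ on $[1,\infty)$. Together these say that $f\le h\le2f$ on $(0,\infty)$.\qed

\subsection{Proof of part (ii)}
We add a distant step to the derivative of a power generator. Fix $0<\epsilon<\alpha<1$ and put
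\[
f_\alpha(x)=\frac{\alpha x+1-\alpha-x^\alpha}{\alpha},\qquad\varphi_\alpha(t)=e^{-t}f_\alpha(e^t).
\]
By Remark~\ref{rem:taylor}, $\Lambda_{f_\alpha}(x,y)=-\alpha f_\alpha(x)f_\alpha(y)$. The function $\varphi_\alpha$ is positive away from $0$ and increases to $1$ on $[0,\infty)$. It is of exact order $t^2$ at $0$ and of exact order $e^{-t}$ at $-\infty$. We can therefore choose $S>0$, and then $C$, such that
\[
\alpha\varphi_\alpha(S)^2\ge\epsilon,\qquad s^2+\tau(s)\le C\varphi_\alpha(s)\quad\text{for all }s\le S .
\]

For large $N$, let $\rho(t)=\epsilon\min\{1,(t-N^2)_+/N\}$. Define a convex function $k$ by $k(1)=0$ and $k'(e^t)=\rho(t)$, and put
\[
\omega(t)=e^{-t}k(e^t)=\int_0^\infty e^{-u}\rho(t-u)\,du .
\]
Then $\omega=0$ on $(-\infty,N^2]$, $0\le\omega\le\epsilon$ and $0\le\omega'\le1/N$. Also $\omega'=\rho-\omega$ is $1/N$-Lipschitz, being a difference of two non-decreasing $1/N$-Lipschitz functions.

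\emph{Subadditivity.} We claim that $f=f_\alpha+k\in\mathcal S_0$ for large $N$. By Theorem~\ref{thm:criterion} and linearity of $\Lambda$, it suffices to show that
\[
\Delta\triangleq e^{-t-s}\Lambda_k(e^t,e^s)=\omega(t+s)-\omega(t)-\omega(s)-\sigma(s)\omega'(t)-\sigma(t)\omega'(s)
\]
is at most $\alpha\varphi_\alpha(s)\varphi_\alpha(t)$. By symmetry let $s\le t$. Take $N^2\ge2S$ and $N\ge C/(\alpha\varphi_\alpha(S))$.
\begin{itemize}
\item If $t\le S$, then $\Delta=0$.
\item If $s\ge S$, then $\Delta\le\omega(t+s)\le\epsilon\le\alpha\varphi_\alpha(s)\varphi_\alpha(t)$.
\item If $s\le S\le t$, then $\omega(s)=\omega'(s)=0$, and
\[
\Delta=\bigl[\omega(t+s)-\omega(t)-s\omega'(t)\bigr]+\tau(s)\omega'(t)\le\frac{s^2+\tau(s)}N\le\alpha\varphi_\alpha(s)\varphi_\alpha(t).
\]
\end{itemize}

\emph{Distance from $\mathcal C$.} Suppose that $h\in\mathcal C$ and $D_f\le D_h\le KD_f$. Apply Lemma~\ref{lem:line} to $f-h$ and to $h-Kf$. Both have derivative $0$ at $1$, so $f\le h\le Kf$ pointwise.

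Let $g(x)=x^2h''(x)$ and $\psi_h(t)=h'(e^t)$. Since $g$ is concave and non-negative, $\psi_h'(t)=g(e^t)/e^t$ is non-increasing. Thus $\psi_h$ is concave, with $\psi_h(0)=0$. Put $t_1=N^2$ and $t_2=N^2+2N$. Then
\[
K\ge Ke^{-t_1}f(e^{t_1})\ge e^{-t_1}h(e^{t_1})=(\mathsf R\psi_h)(t_1)\ge\frac{\tau(t_1)}{t_2}\,\psi_h(t_2).
\]
By convexity of $h$,
\[
\psi_h(t_2)\ge e^{-t_2}h(e^{t_2})\ge\varphi_\alpha(t_2)+\omega(t_2)\ge\varphi_\alpha(t_2)+\epsilon\sigma(N).
\]
The resulting lower bound on $K$ tends to $1+\epsilon$ as $N\to\infty$. Since $\epsilon$ may be arbitrarily close to $1$, no constant below $2$ works for all $f$.\qed

\subsection{Proof of part (iii)}
Normalize $f'_-(1)=0$. Then $f(x)=J(x-1)_++f_0(x)$, where $f_0$ is convex and $f_0(1)=f_0'(1)=0$. The function
\[
\tilde f(x)=f^*(x)+J(x-1)=J(x-1)_++f_0^*(x)
\]
also lies in $\mathcal S_0$ and has the same normalization. The map $f\mapsto\tilde f$ is an involution. For $t\ge0$ let $\psi(t)=f'_+(e^t)$, $\tilde\psi(t)=\tilde f'_+(e^t)$ and $\psi_0=\psi-J$.

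Fix a likelihood ratio $U$. Lemma~\ref{lem:line} gives
\begin{equation}\label{eq:corner}
\E f(Uy)-d(U)-f(y)\le(y-1)\,\E[Uf'_-(U)]\qquad\text{for all }y>1 .
\end{equation}
We draw two consequences from this inequality.

\emph{Growth of $\psi$.} Inequality \eqref{eq:corner} says that $\E B(U,y)\le f(y)$ for all $U$. By Lemma~\ref{lem:line}, $0\le B(x,y)\le f(y)+c_y(x-1)$ for some $c_y$. Letting $x\to0$ shows that $c_y\le f(y)$, so $B(x,y)\le xf(y)$ for $x\ge1$. Therefore $w_s(t)\le e^{-s}f(e^s)\le\sigma(s)\psi(s)$ for $t\ge0$ and $s>0$. Lemma~\ref{lem:cover} with $t_0=0$ yields
\begin{equation}\label{eq:growth}
\psi(T)\le\psi(s)+T\psi(s)/\tau(s)\qquad(s>0,\ T\ge0).
\end{equation}

\emph{Behaviour near $1$.} By Jensen's inequality, the left side of \eqref{eq:corner} is at least $-d(U)$. Dividing by $y-1$ and letting $y\to\infty$ gives $\E[Uf'_-(U)]\ge0$. By Lemma~\ref{lem:line}, there is $p$ with $xf'_-(x)\ge p(x-1)$ for all $x>0$. Taking $x<1$ shows that $p\ge0$, and taking $x\ge1$ shows that $\psi\ge p\sigma$. For $z=e^{-t}\le1$, integration gives $f(z)\le p(t-1+z)$, and hence
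\[
\tilde\psi(t)=J+f(z)-zf'_-(z)\le J+pt .
\]
The same argument applied to $\tilde f$ produces a constant $\tilde p\ge0$. Altogether,
\begin{equation}\label{eq:near}
p\sigma(t)\le\psi(t)\le J+\tilde pt,\qquad\tilde p\sigma(t)\le\tilde\psi(t)\le J+pt .
\end{equation}
At $t=1$ the second chain gives $\tilde p\le1.6(J+p)$. So $m=p+\tilde p$ satisfies
\begin{equation}\label{eq:m}
m\sigma\le2.6\,p\sigma+1.6J\le2.6\,\psi_0+4.2J .
\end{equation}

\emph{Construction.} For $T\ge0$ define
\[
M(T)=m+\min\Bigl\{\tilde pT,\ \inf_{s>0}\Bigl[\psi_0(s)+\frac{T\psi(s)}{\tau(s)}\Bigr]\Bigr\}.
\]
This function is concave and non-decreasing, with $M(0)=m$ and $M(T)\le m+\tilde pT$. It is therefore $\tilde p$-Lipschitz. By \eqref{eq:growth} and \eqref{eq:near}, $M\ge m+\psi_0\ge\tilde p+\psi_0$. Using $\psi_0(T)\le\tilde pT$ once more,
\[
(\mathsf RM)(T)\ge\int_0^Te^{-u}\bigl(\psi_0(T)+\tilde p-\tilde pu\bigr)\,du=\sigma(T)\psi_0(T)+\tilde pTe^{-T}\ge\psi_0(T).
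\]
In the other direction, the line with parameter $s$ and \eqref{eq:m} give
\[
(\mathsf RM)(s)\le\sigma(s)\bigl(m+\psi_0(s)\bigr)+\psi(s)\le4.6\,\psi_0(s)+5.2J .
\]

The same construction for $\tilde f$ gives a $p$-Lipschitz function with value $m=p+\tilde p$ at $0$. Lemma~\ref{lem:glue} therefore applies. After integration, it yields $h\in\mathcal C$ with
\[
f_0(x)\le h(x)\le4.6f_0(x)+5.2J|x-1|\qquad\text{for all }x>0 .
\]
The divergence generated by $|x-1|$ is $2\,\TV$, and $D_f=J\,\TV+D_{f_0}$. We conclude that
\[
D_f\le J\,\TV+D_h\le11.4\,J\,\TV+4.6\,D_{f_0}\le12D_f ,
\]
which proves part (iii).\qed

\end{document}
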